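# Optimal Activation Orders in Continuous Budget Allocation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous budget allocation game, $N$ advertisers divide their budgets among media channels and then approach each customer in a uniformly random order. The order does not enter the social function, and existing efficiency bounds ignore it. We ask which order a market should use. We prove that the smallest robust price of anarchy attainable by a continuous ordering rule, which may look at the advertisers' activation probabilities, is $2-(1+o(1))\ln\ln N/\ln N$. For rules that do not look at these probabilities, we compute the price of anarchy exactly and show that the uniform order is the best of them for every $N$. Its value is $1+1/(2e)$ for two advertisers and $2-(1+o(1))\sqrt{2/N}$ for many. Finally, for any monotone DR-submodular social function with curvature $\alpha$, the uniform order improves the known bound $1+\alpha$ to $1+\alpha/(1+\sqrt{1-\alpha^2})$. As $N$ grows, no fixed distribution over orders does better.

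## 1 Introduction

When several advertisers could each win the same customer, the market must decide who gets the sale. For given allocations, this decision does not change the number of sales. It does change the allocations that advertisers choose, since money spent on taking a customer from a rival is profitable to the spender and useless to the market.

Sessa, Kamgarpour and Krause [19] studied this situation with divisible budgets, as their first example of a *valid utility game with continuous strategies*. They bound its robust price of anarchy (PoA) by $1+\alpha$, where $\alpha\in[0,1]$ is the curvature of the social function. Their advertisers approach each customer in a uniformly random order, but their argument gives the same bound for any order.

We treat the order as a design variable. Is it better to shuffle the advertisers than to rank them once and for all? Can the market gain by looking at what they spent? Both answers are positive, and we determine the size of each gain.

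### 1.1 Related work

Vetta [21] introduced valid utility games and the bounds $2$ and $1+\alpha$. Roughgarden's smoothness argument [17] carries such bounds over to coarse correlated equilibria. The budget allocation game is due to Maehara, Yabe and Kawarabayashi [11], who proved the bound $2$ for integer budgets; see also [1]. To our knowledge, the bound of [19] is the best one for the continuous game. Its supremum over markets is $2$, even with two advertisers.

The closest model is that of Bachrach, Syrgkanis and Vojnović [2], whose players divide effort among projects. They prove the bound $2$ for every sharing rule that pays at least marginal contributions. They also give a lower bound of $1+(1-1/N)^2$ for proportional sharing, using one contested project and nearly linear outside options. Our lower bounds borrow this device, which is related to the linearization in [10].

For welfare that depends on the number of users of each resource, Paccagnan and Marden [16] express the PoA of equal sharing as a finite maximum. In the same class, Chandan, Paccagnan and Marden [3] attain $1/(1-\alpha/e)$ with payoffs that need not add up to the welfare. Payoffs generated by an order always add up to it. Optimality results for Shapley sharing are known in cost-sharing games [8].

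Our optimal rule is a randomized modification of the serial rule of Moulin and Shenker [14]. Logarithmic efficiency guarantees for serial cost sharing appear in [13, 12, 6], and our use of the Cauchy–Schwarz inequality has a discrete counterpart in [6]. We also use social concavity [7] and local smoothness [18].

### 1.2 Our contributions

We determine the optimal PoA over all continuous ordering rules, including the leading constant of its distance from $2$ (Theorem 1). The lower bound assumes no anonymity, monotonicity or concavity of the rule. We then give the exact PoA of every fixed distribution over orders and identify an optimal one (Theorem 2). In particular, this settles the worst case of the game in [19] for every $N$. Lastly, we find the sharp curvature bound for the uniform order with a general DR-submodular social function (Theorem 3).

### 1.3 Notation

We write $[N]=\{1,\dots,N\}$, $z_+=\max(z,0)$ and $f(z)=1-e^{-z}$. For $\mathbf x\in\mathbb R^N_+$ we let $X=\sum_i x_i$. Given an order $\prec$ on $[N]$, we let $X_{\prec i}=\sum_{j\prec i}x_j$ and $X_{\preceq i}=X_{\prec i}+x_i$. For $g\in(0,1]$ we define the convex decreasing function
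$$\psi(g)=\max_{y\ge0}\,[f(y)-gy]=1-g+g\ln g .$$
Throughout, $N\ge2$. Asymptotic statements refer to $N\to\infty$, with $L=\ln N$ and $\lambda=\ln\ln N$.

## 2 Problem formulation and examples

A *market* has $N$ advertisers, $d$ channels and finitely many customers. Advertiser $i$ chooses $\mathbf s_i$ in $\mathcal S_i=\{\mathbf s_i:\mathbf c_i^\top\mathbf s_i\le b_i,\ \mathbf 0\le\mathbf s_i\le\bar{\mathbf s}_i\}$. One unit that she places on channel $r$ activates customer $t$ with probability $p_i(r,t)\in[0,1)$. Her *exposure* to $t$ is
$$x_{it}=-\sum_r[\mathbf s_i]_r\ln(1-p_i(r,t)),$$
so her attempt on $t$ succeeds with probability $f(x_{it})$. Any nonnegative linear function of $\mathbf s_i$ can occur as an exposure. The advertisers make independent attempts in some order, and the first to succeed gets the customer.

**Definition 1.** An *ordering rule* assigns to each exposure vector $\mathbf x\in\mathbb R_+^N$ a distribution over orders, in such a way that the shares
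$$\varphi_i(\mathbf x)=\mathbb E\big[f(x_i)e^{-X_{\prec i}}\big]$$
are continuous in $\mathbf x$. The rule is *oblivious* if the distribution does not depend on $\mathbf x$.

We identify a rule with its shares $\varphi$. Every rule satisfies
$$0\le f(X)-f(X-x_i)\le\varphi_i(\mathbf x)\le x_i,\qquad \sum_i\varphi_i(\mathbf x)=f(X).\tag{1}$$
The payoffs are $\pi_i(\mathbf s)=\sum_t\varphi_i(\mathbf x_t)$, and the social function is $\gamma(\mathbf s)=\sum_t f(X_t)$. By (1), all rules give valid utility games in the sense of [19], with the same social function.

A distribution $\sigma$ over outcomes is a *coarse correlated equilibrium* (CCE) if $\mathbb E_\sigma\pi_i(\mathbf s)\ge\mathbb E_\sigma\pi_i(\mathbf s_i',\mathbf s_{-i})$ for all $i$ and $\mathbf s_i'\in\mathcal S_i$. Games with compact strategy sets and continuous payoffs have mixed Nash equilibria [9], so CCEs exist. We set
$$PoA_{CCE}=\sup_{\sigma\text{ a CCE}}\frac{\max_{\mathbf s}\gamma(\mathbf s)}{\mathbb E_\sigma\gamma(\mathbf s)} .$$
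We write $PoA_N(\varphi)$ for the supremum of $PoA_{CCE}$ under the rule $\varphi$, over all markets with $N$ advertisers and positive optimum.

**Example 1 (Fixed and uniform orders).** A fixed order and the uniformly random order are oblivious. The latter gives the game of [19, Example 1].

**Example 2 (Races).** Draw $u$ from a given distribution on $(0,1]$. Independently for each $i$, let advertiser $i$ score *hits* at the points of a unit-rate Poisson process on $[0,x_i]$. Mark each hit independently with probability $u$. The customer goes to the owner of the earliest marked hit. If no hit is marked, the customer goes to the owner of the earliest hit, if there is one.

With $T(\tau)=\sum_j\min(x_j,\tau)$, the winning probabilities are
$$\varphi_i(\mathbf x)=\mathbb E\Big[\int_0^{x_i}ue^{-uT(\tau)}d\tau+e^{-uX}\omega_i\Big],\qquad \omega_i=\int_0^{x_i}(1-u)e^{-(1-u)T(\tau)}d\tau .\tag{2}$$
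Here $\omega_i$ is the probability, given $u$, that $i$ owns the earliest unmarked hit.

The *plain race* has $u=1$; it is the serial rule [14] for the function $f$. The *thinned race*, defined for large $N$, draws $u$ with density $1/(u\ln K)$ on $[1/K,1]$, where $K=L/\lambda^2$.

**Fact 1.** The probabilities (2) are the shares of an ordering rule.

*Fact 1 and all propositions are proved in Appendix A.*

## 3 Main results

### 3.1 The optimal ordering rule

**Theorem 1.** *Taking the infimum over all ordering rules,*
$$\inf_\varphi PoA_N(\varphi)=2-(1+o(1))\frac{\ln\ln N}{\ln N}.$$
*The thinned race attains this rate.*

A race protects the first units of each advertiser's exposure, which lowers the reward for additional units. Thinning keeps this effect alive over a wide range of total exposures. The lower bound shows that no rule can sustain it at all scales of exposure at once.

### 3.2 Exact bounds for every number of advertisers

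For an oblivious rule and $k\in[N]$, define
$$B_k(\mathbf x)=\mathbb E\sum_{i\prec k}x_ie^{-X_{\preceq i}} .$$
This quantity does not depend on $x_k$.

**Theorem 2.** *Every oblivious rule satisfies*
$$PoA_N(\varphi)=1+\max_k\sup_{\mathbf x}B_k(\mathbf x)\ \ge\ \rho_N:=1+\max_{z\ge0}\ z\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)e^{-jz},$$
*with equality for the uniform order. Moreover, $\rho_2=1+1/(2e)$ and $\rho_N=2-(1+o(1))\sqrt{2/N}$.*

**Remark 1.** For a fixed order the formula gives $1+v_{N-1}$, where $v_0=0$ and $v_n=\max_{z\ge0}(z+v_{n-1})e^{-z}=e^{v_{n-1}-1}$. The increments of $1/(1-v_n)$ tend to $1/2$, so this value is $2-(2+o(1))/N$.

The plain race can also be solved exactly.

**Proposition 1.** *The plain race has $PoA_N=1+V_N$, where $V_1=0$ and $V_n=\max_{z\ge0}\,[ze^{-nz}+e^{-z}V_{n-1}]$.*

## 4 Analysis

We first state two tools that reduce a market to a single customer, and then prove Theorems 1 and 2.

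### 4.1 Marginal shares

Call a rule *regular* if each $\varphi_i$ is convex in $\mathbf x_{-i}$ and has a derivative $g_i=\partial\varphi_i/\partial x_i\in(0,1]$.

**Proposition 2.** *Every regular rule satisfies*
$$PoA_N(\varphi)\le\sup_{\mathbf x\ne\mathbf 0}\ \max_k\ \frac{\psi(g_k(\mathbf x))+\sum_ix_ig_i(\mathbf x)}{f(X)} .$$

**Proposition 3.** *If a rule is regular and each $\varphi_i$ is concave in $x_i$, then for all $\mathbf x\neq\mathbf 0$ and all $k$,*
$$PoA_N(\varphi)\ge f(x_k)+\sum_{i\ne k}x_ig_i(\mathbf x).$$

### 4.2 Proof of Theorem 1: lower bound

Fix any rule $\varphi$. We draw exposures from a power law, so that scaling down an advertiser's spending amounts to a change of variables. This will let us bound all her deviations using only (1).

**Exposures.** Let $w_0=1/(NL)$ and define $\delta$ by $w_0^{-\delta}=L\lambda^3$. Then
$$\delta=\frac{\lambda+3\ln\lambda}{L+\lambda}=(1+o(1))\frac\lambda L .$$
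Let $w_1,\dots,w_N$ be independent with density $Cw^{\delta-2}$ on $[w_0,1]$, and let $W=\sum_{i=1}^Nw_i$. Put
$$\theta=Cw_0^\delta=\frac{(1-\delta)w_0}{1-w_0^{1-\delta}} .$$
Then $N\theta=(1+o(1))/L$ and $\mathbb EW=N\theta(w_0^{-\delta}-1)/\delta=(1+o(1))L\lambda^2$.

Since $e^{-v}\le1-v/2$ on $[0,1]$, independence gives $\mathbb Ee^{-W/L}\le e^{-\mathbb EW/(2L)}$. Hence, for large $N$,
$$\mathbb Ef(W)\ge\mathbb Ef(W/L)\ge1-1/L.\tag{3}$$

**A scaling inequality.** For $\mathbf y\in[0,1]^N$ let $\Pi_i(\mathbf y)=\mathbb E\,\varphi_i(y_1w_1,\dots,y_Nw_N)$. Fix $\mathbf y_{-i}$ and let $h(v)=\mathbb E\,\varphi_i(v,(y_jw_j)_{j\ne i})$. By (1), $0\le h(v)\le v$. For $0<y\le1$, the substitution $v=yw$ gives
$$\begin{aligned}\Pi_i(y,\mathbf y_{-i})&=y^{1-\delta}\int_{yw_0}^{y}Cv^{\delta-2}h(v)\,dv\\&\le y^{1-\delta}\Big[\Pi_i(1,\mathbf y_{-i})+\int_{yw_0}^{w_0}Cv^{\delta-1}dv\Big]\\&=y^{1-\delta}\,\Pi_i(1,\mathbf y_{-i})+\theta\,\frac{y^{1-\delta}-y}{\delta}.\end{aligned}$$
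By concavity, $y^{1-\delta}\le y+\delta(1-y)$. Therefore
$$\Pi_i(y,\mathbf y_{-i})\le\Pi_i(1,\mathbf y_{-i})-(1-y)\big[(1-\delta)\Pi_i(1,\mathbf y_{-i})-\theta\big].\tag{4}$$
This extends to $y=0$ by continuity.

**The market.** There are two channels. Advertiser $i$ spends $y_i,z_i\ge0$ on them, with $y_i+z_i\le1$. Choose vectors $\mathbf w^{(1)},\mathbf w^{(2)},\dots$ in $[w_0,1]^N$ whose empirical distributions converge weakly to the law of $(w_1,\dots,w_N)$. Let $\kappa_i=(1-\delta)\Pi_i(\mathbf 1)$. For an integer $M$, create two kinds of customers:

- There are $M$ contested customers. The exposure of $i$ to the $t$-th one is $y_iw_i^{(t)}$.
- Each advertiser $i$ has $M^2$ private customers. Her exposure to each is $(2\theta y_i+\kappa_iz_i)/M$, and all other exposures to them are zero.

Since $\varphi$ is uniformly continuous on $[0,1]^N$, the scaled payoffs $\pi_i/M$ converge uniformly, as $M\to\infty$, to
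$$U_i=\Pi_i(\mathbf y)+2\theta y_i+\kappa_iz_i .$$

**An inefficient equilibrium.** Raising $z_i$ never lowers $\pi_i$ and does not affect the other payoffs. It thus suffices to consider strategies and deviations with $z_i=1-y_i$.

For all small $\eta>0$, continuity gives $(1-\delta)\Pi_i(1,\mathbf y_{-i})\ge\kappa_i-\theta/2$ whenever $\mathbf y_{-i}\in[1-\eta,1]^{N-1}$. For such $\mathbf y_{-i}$, inequality (4) yields
$$U_i(y,\mathbf y_{-i})\le U_i(1,\mathbf y_{-i})-(1-y)\theta/2 .$$
So, in the finite market with $M$ large, every $y<1-\eta$ is worse than $y=1$ against every such $\mathbf y_{-i}$.

The game restricted to $[1-\eta,1]^N$ has a mixed Nash equilibrium [9]. By the previous paragraph, it is also an equilibrium of the whole market. Letting $M\to\infty$ and then $\eta\to0$, its welfare divided by $M$ tends to $\mathbb Ef(W)+2N\theta\le1+2N\theta$.

Now consider the outcome with $y_i=1/L$ for all $i$. We have $\sum_i\kappa_i=(1-\delta)\mathbb Ef(W)$. By (3), the limiting scaled welfare of this outcome is at least
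$$\mathbb Ef(W/L)+(1-1/L)(1-\delta)\,\mathbb Ef(W)\ge2-\delta-3/L .$$
Hence, with an error term independent of $\varphi$,
$$PoA_N(\varphi)\ge\frac{2-\delta-3/L}{1+2N\theta}=2-(1+o(1))\frac\lambda L.\qquad\blacksquare$$

### 4.3 Proof of Theorem 1: upper bound

**Regularity.** For $\tau\le x_i$ we have $T(\tau)=\tau+\sum_{j\ne i}\min(x_j,\tau)$. This is concave in $\mathbf x_{-i}$ and independent of $x_i$. Thus (2) is a nonnegative mixture of exponentials of convex functions of $\mathbf x_{-i}$, and so it is convex in $\mathbf x_{-i}$. Differentiating,
$$g_i=\mathbb E\big[ue^{-uT(x_i)}-ue^{-uX}\omega_i+(1-u)e^{-uX-(1-u)T(x_i)}\big].$$
Since $T(x_i)\le X$ and $\omega_i\le1-e^{-(1-u)X}$,
$$1\ge g_i\ge\mathbb E\big[ue^{-uX}(1-\omega_i)+(1-u)e^{-X}\big]\ge e^{-X}.\tag{5}$$
Every race is therefore regular.

Now take the thinned race, and fix $\mathbf x\ne\mathbf 0$ and $k$. By Proposition 2 and (1), it suffices to show that $\Delta/f(X)\ge(1-o(1))\lambda/L$, uniformly in $\mathbf x$ and $k$, where
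$$\Delta=\big[f(X)-\psi(g_k)\big]+\sum_i(\varphi_i-x_ig_i).$$

**The two terms.** By (5), $1-\psi(g_k)\ge1-\psi(e^{-X})=(1+X)e^{-X}$. Also $1-\psi(g_k)\ge g_k$, and $X/(1+X)\ge f(X)/2$. Hence
$$f(X)-\psi(g_k)=1-\psi(g_k)-e^{-X}\ge\frac{X}{1+X}\big(1-\psi(g_k)\big)\ge\frac{g_kf(X)}2.\tag{6}$$

Define the decreasing function
$$G(z)=\mathbb E[ue^{-uz}]=\frac{e^{-z/K}-e^{-z}}{z\ln K}.$$
From $x_i(1-u)e^{-(1-u)T(x_i)}\le\omega_i\le x_i$ we get
$$\varphi_i-x_ig_i\ge\int_0^{x_i}\big[G(T(\tau))-G(T(x_i))\big]d\tau+\mathbb E\big[ue^{-uX}\omega_i^2\big].\tag{7}$$
Both terms on the right are nonnegative.

**Case $X\le K/\lambda$.** Combining (5), (6), (7) and $f(X)\le1$,
$$\frac\Delta{f(X)}\ge\mathbb E\Big[ue^{-uX}\Big(\frac{1-\omega_k}2+\omega_k^2\Big)\Big]\ge\frac7{16}\,G(K/\lambda)=\Big(\frac7{16}+o(1)\Big)\frac{\lambda^2}L .$$
This exceeds $\lambda/L$ for large $N$.

**Case $X>K/\lambda$.** Almost everywhere, $T'(\tau)$ is the number of advertisers with $x_i>\tau$. Integrating by parts in (7) and summing over $i$,
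$$\Delta\ge\sum_i\int_0^{x_i}\tau\,T'(\tau)\,|G'(T(\tau))|\,d\tau=\int_0^\infty\tau\,T'(\tau)^2\,|G'(T(\tau))|\,d\tau .$$
For large $N$ there are $\tau_0<\tau_1<\max_ix_i$ with $T(\tau_0)=\lambda$ and $T(\tau_1)=K/\lambda$. On $[0,\max_ix_i]$ we have $\tau\le T(\tau)\le N\tau$. It follows that $\ln(\tau_1/\tau_0)\le\ln(NK/\lambda^2)\le L+\lambda$. By the Cauchy–Schwarz inequality,
$$(L+\lambda)\Delta\ge\int_{\tau_0}^{\tau_1}\frac{d\tau}\tau\int_{\tau_0}^{\tau_1}\tau\,T'^2\,|G'(T)|\,d\tau\ge\Big(\int_\lambda^{K/\lambda}\sqrt{|G'(z)|}\,dz\Big)^2 .$$
For $\lambda\le z\le K/\lambda$,
$$|G'(z)|=\frac1{z^2\ln K}\int_{z/K}^zve^{-v}dv\ge\frac1{z^2\ln K}\int_{1/\lambda}^{\lambda}ve^{-v}dv=\frac{1-o(1)}{z^2\ln K}.$$
Both $\ln K$ and $\ln(K/\lambda^2)$ equal $(1-o(1))\lambda$. We conclude that
$$\frac{\Delta}{f(X)}\ge\Delta\ge(1-o(1))\frac{\ln^2(K/\lambda^2)}{(L+\lambda)\ln K}=(1-o(1))\frac\lambda L.\qquad\blacksquare$$

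### 4.4 Proof of Theorem 2

An oblivious rule is regular, with $g_i=\mathbb Ee^{-X_{\preceq i}}$, and $\varphi_i$ is concave in $x_i$. Letting $x_k\to\infty$ in Proposition 3 gives $PoA_N(\varphi)\ge1+B_k(\mathbf x)$.

For the converse, fix $\mathbf x$, $k$ and an order. Put $q=e^{-X_{\preceq k}}$ and $B=\sum_{i\prec k}x_ie^{-X_{\preceq i}}$. The inequality $x_ie^{-x_i}\le f(x_i)$ and a telescoping sum give $\sum_{i\succ k}x_ie^{-X_{\preceq i}}\le q-e^{-X}$. Also, $\psi(q)+x_kq=1-q-qX_{\prec k}$. Hence
$$\psi(q)+\sum_ix_ie^{-X_{\preceq i}}\le f(X)+B-qX_{\prec k}\le(1+B)f(X),$$
where the last step uses $X_{\prec k}\ge B$ and $q\ge e^{-X}$. Take expectations over the order. Since $\psi(g_k)\le\mathbb E\psi(q)$ by convexity, Proposition 2 completes the proof of the formula.

In each order, the advertiser in position $j$ precedes exactly $N-j$ others. So every oblivious rule satisfies
$$\frac1N\sum_kB_k(z\mathbf 1)=z\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)e^{-jz}.\tag{8}$$
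This gives $PoA_N(\varphi)\ge\rho_N$. Equality for the uniform order follows from (8), symmetry, and the next proposition.

**Proposition 4.** *For the uniform order, $B_k$ attains its maximum at a multiple of $\mathbf 1$.*

For $N=2$, the right side of (8) is $ze^{-z}/2$, with maximum $1/(2e)$. In general it equals
$$\frac z{e^z-1}\Big(1-\frac{f(Nz)}{Nf(z)}\Big),$$
and both factors lie in $[0,1]$. At $z=\sqrt{2/N}$ the product is $1-(1+o(1))\sqrt{2/N}$. At a maximizer both factors must therefore tend to $1$, which forces $z\to0$ and $Nz\to\infty$. In that regime the product is $1-(1+o(1))\big(\frac z2+\frac1{Nz}\big)$, and $\frac z2+\frac1{Nz}\ge\sqrt{2/N}$. $\blacksquare$

## 5 Extension to DR-submodular social functions

The benefit of shuffling is not confined to advertising. Let $\gamma:\mathbb R_+^{Nd}\to\mathbb R_+$ be monotone with $\gamma(\mathbf 0)=0$. Assume that $\gamma$ is *DR-submodular*: for each $\mathbf z\ge\mathbf 0$, the increment $\gamma(\mathbf x+\mathbf z)-\gamma(\mathbf x)$ is nonincreasing in $\mathbf x$.

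Let the strategy sets $\mathcal S_i\subset\mathbb R^d_+$ be compact, and let $\tilde{\mathcal S}$ be a box $[\mathbf 0,\mathbf s_{\max}]$ containing the sum of any two outcomes. As in [19], $\gamma$ has *curvature at most $\alpha$* if each right partial derivative on $\tilde{\mathcal S}$ is at least $1-\alpha$ times its value at $\mathbf 0$. By [19, Proposition 5], this implies
$$\gamma(\mathbf x+\mathbf z)-\gamma(\mathbf x)\ge(1-\alpha)\gamma(\mathbf z)\qquad\text{for }\mathbf x,\mathbf z\ge\mathbf 0,\ \mathbf x+\mathbf z\in\tilde{\mathcal S}.\tag{9}$$

For $R\subseteq[N]$, let $\mathbf s_R$ be $\mathbf s$ with the strategies of players outside $R$ set to zero. A distribution over orders defines the *random-order game*
$$\pi_i(\mathbf s)=\mathbb E\big[\gamma(\mathbf s_{\{j\preceq i\}})-\gamma(\mathbf s_{\{j\prec i\}})\big].$$
These are valid utility games, and they include all markets with oblivious rules. The uniform order pays Shapley values.

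**Theorem 3.** *Let $\alpha\in[0,1]$ and $\mu=\alpha/(1+\sqrt{1-\alpha^2})$.*

*i) With the uniform order, every random-order game of curvature at most $\alpha$ has $PoA_{CCE}\le1+\mu$.*

*ii) For every $N$ and every distribution over orders, some random-order game with convex strategy sets and curvature at most $\alpha$ has $PoA_{CCE}\ge1+\mu-1/N$.*

**Remark 2.** For a fixed order, the bound $1+\alpha$ of [19] is tight as $N\to\infty$. Since $\mu=\alpha/2+O(\alpha^3)$, shuffling halves the worst-case loss at small curvature.

Theorem 3 and Remark 2 are proved in Appendix B. Together, Theorems 2 and 3 replace the bound $1+\alpha$ of [19, Proposition 1] by $\min(\rho_N,1+\mu)$.

## 6 Numerical values

The table evaluates the formulas of Section 3. Each entry is the exact worst case over all markets, rounded to three decimals.

| Rule | $N=2$ | $N=3$ | $N=10$ |
|---|---|---|---|
| Fixed order | 1.368 | 1.531 | 1.828 |
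| Uniform order | 1.184 | 1.294 | 1.576 |
| Plain race | 1.184 | 1.262 | 1.419 |

The experiments in [19] use $N=10$. Already at $N=3$, the plain race beats every oblivious rule. The thinned race is tuned for the limit, and we make no claim for it at these sizes. For curvatures $0.6$ and $0.8$, Theorem 3 gives $4/3$ and $3/2$ in place of $1.6$ and $1.8$.

## 7 Conclusions and future work

The activation order controls how far the price of anarchy stays below $2$. The distance is asymptotically $2/N$ for a fixed order, $\sqrt{2/N}$ for the best oblivious rule, and $\ln\ln N/\ln N$ for the best continuous rule. For general DR-submodular social functions, the uniform order has the best curvature guarantee among fixed distributions over orders.

We have not determined the best non-oblivious rule for a given small $N$. Our lower bound also does not cover discontinuous rules, for which equilibria are not guaranteed to exist.

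## A Supplementary material for Sections 2–4

### A.1 Proof of Fact 1

A member of $R\subseteq[N]$ can win only if some member of $R$ scores a hit. Hence $\sum_{i\in R}\varphi_i\le f(\sum_{i\in R}x_i)$, with equality for $R=[N]$. These constraints define the base polytope of the submodular function $R\mapsto f(\sum_{i\in R}x_i)$.

By Edmonds' theorem [5], this polytope is the convex hull of the marginal vectors of all orders. These vectors have coordinates $f(X_{\preceq i})-f(X_{\prec i})=f(x_i)e^{-X_{\prec i}}$. So $\varphi(\mathbf x)$ arises from a distribution over orders. Continuity is clear from (2). $\blacksquare$

### A.2 Proof of Proposition 1

The plain race is regular by Section 4.3. It has $g_i=e^{-T(x_i)}$, which decreases in $x_i$, so $\varphi_i$ is concave in $x_i$. Relabel so that $x_1\ge\dots\ge x_N$, and put
$$A=\sum_{i\ge2}x_ig_i=\sum_{i\ge2}x_i\exp\Big(-ix_i-\sum_{j>i}x_j\Big).$$
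The smallest derivative is $g_1=e^{-X}$. Since $g_i\le1$,
$$\psi(g_1)+\sum_ix_ig_i=f(X)+\sum_{i\ge2}x_i(g_i-e^{-X})\le(1+A)f(X).$$
Proposition 2, and Proposition 3 with $x_1\to\infty$, now give $PoA_N=1+\sup A$. The supremum is over $x_2\ge\dots\ge x_N\ge0$.

Without the ordering constraint, the last expression for $A$ has maximum $V_N$, as is seen by separating the variable $x_N$ and using induction. The maximum is attained at $x_n=z_n$, the maximizer in the definition of $V_n$. It remains to check that the $z_n$ are nonincreasing.

Inductively, $V_{n-1}\le V_n\le e^{V_{n-1}-1}<1$. Thus $z_n\in(0,1/n]$ solves $(1-nz)e^{-(n-1)z}=V_{n-1}$. Where it is nonnegative, the left side strictly decreases in both $z$ and $n$. So $z_{n+1}>z_n$ would imply $V_n<V_{n-1}$, a contradiction. $\blacksquare$

### A.3 Proof of Proposition 2

We begin with the averaging argument of [7]. Let $\sigma$ be a CCE with mean $\hat{\mathbf s}$. Exposures are linear, so $\pi_i$ is convex in $\mathbf s_{-i}$, and
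$$\mathbb E_\sigma\pi_i(\mathbf s)\ge\max_{\mathbf s_i'}\mathbb E_\sigma\pi_i(\mathbf s_i',\mathbf s_{-i})\ge\max_{\mathbf s_i'}\pi_i(\mathbf s_i',\hat{\mathbf s}_{-i})\ge\pi_i(\hat{\mathbf s}).$$
Summing gives $\mathbb E_\sigma\gamma\ge\gamma(\hat{\mathbf s})$. Concavity of $\gamma$ gives the reverse inequality, so equality holds throughout. Thus $\hat{\mathbf s}$ is a pure Nash equilibrium with the same welfare as $\sigma$.

Let $\mathbf x_t$ and $\mathbf x_t^\star$ be the exposures at $\hat{\mathbf s}$ and at an optimum. Since $\mathcal S_i$ is convex, the first-order condition of advertiser $i$ gives $\sum_tg_i(\mathbf x_t)(x^\star_{it}-x_{it})\le0$. By the definition of $\psi$,
$$\begin{aligned}\sum_tf(X_t^\star)&\le\sum_t\Big[\psi\big(\min_kg_k(\mathbf x_t)\big)+\sum_ig_i(\mathbf x_t)x^\star_{it}\Big]\\&\le\sum_t\Big[\max_k\psi(g_k(\mathbf x_t))+\sum_ig_i(\mathbf x_t)x_{it}\Big].\end{aligned}$$
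Customers with $\mathbf x_t=\mathbf 0$ contribute nothing to the last sum, because $g_k(\mathbf 0)=1$ by (1). Every other term is at most $f(X_t)$ times the stated supremum. $\blacksquare$

### A.4 Proof of Proposition 3

Give each advertiser a unit budget and two channels. Spending $y_i$ on the first gives exposure $y_ix_i$ to a single contested customer. Spending $z_i$ on the second gives exposure $z_ix_ig_i(\mathbf x)/M$ to each of $M$ private customers.

Suppose that everyone spends only on the first channel. An advertiser who moves to $(y_i,z_i)$ loses at least $(1-y_i)x_ig_i$ by concavity, and gains at most $z_ix_ig_i$. So this outcome is a Nash equilibrium, with welfare $f(X)\le1$.

If instead everyone except $k$ spends only on the second channel, the welfare tends to $f(x_k)+\sum_{i\ne k}x_ig_i$ as $M\to\infty$. $\blacksquare$

### A.5 Proof of Proposition 4

Take $k=N$, and generate the order by independent uniform arrival times in $[0,1]$. With $q_j=e^{-x_j}$ and $\ell_j(u)=1-u+uq_j$, conditioning on the arrival time of $i$ gives
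$$B_N=\int_0^1(1-u)\sum_{i<N}x_iq_i\prod_{j<N,\,j\ne i}\ell_j(u)\,du .$$
Lowering a coordinate that exceeds $1$ to $1$ increases $B_N$, so a global maximizer exists. Suppose that its first $N-1$ coordinates are not all equal, say $x_1>x_2$. Define
$$Q(u)=\prod_{3\le j<N}\ell_j(u),\qquad m(u)=\sum_{3\le j<N}\frac{u\,x_jq_j}{\ell_j(u)} .$$
The function $m$ is nondecreasing, and
$$B_N=\int_0^1(1-u)\,Q\,\Big[x_1q_1\ell_2+x_2q_2\ell_1+\frac{\ell_1\ell_2m}u\Big]du .\tag{10}$$

Since $x_1>0$, the derivative of (10) in $x_1$ vanishes. This means that
$$\int_0^1(1-u)Q\ell_2\,(1-x_1-m)\,du=\int_0^1(1-u)Q\,u\,x_2q_2\,du\ge0 .$$
So the mean of $m$ under the weight $(1-u)Q\ell_2$ is at most $1-x_1$. By Chebyshev's integral inequality, multiplying the weight by the nonincreasing function $(1-u)/\ell_2$ cannot raise this mean. Hence the mean $\bar m$ of $m$ under the weight $(1-u)^2Q$ satisfies $\bar m\le1-x_1$.

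Now hold $x_1+x_2$ and the other coordinates fixed, so that $q_1q_2$ is constant. Expanding $\ell_1$ and $\ell_2$ in (10) gives
$$B_N=\text{const}+\big[H(x_1)+H(x_2)\big]\int_0^1(1-u)^2Q\,du,\qquad H(z)=(z+\bar m)e^{-z}.$$
On $[0,x_1]$ we have $H''(z)=(z+\bar m-2)e^{-z}<0$. Replacing $x_1$ and $x_2$ by their average therefore strictly increases $B_N$, a contradiction. $\blacksquare$

## B Supplementary material for Section 5

Put $\beta=1-\alpha$. The number $\mu$ satisfies $2\mu=\alpha(1+\mu^2)$. Consequently, for all $\tau$,
$$\mu(\beta+\alpha\tau)-\alpha\Big(\tau-\frac{\tau^2}2\Big)=\frac\alpha2(\tau-1+\mu)^2.\tag{11}$$

### B.1 Proof of Theorem 3, part i)

Fix outcomes $\mathbf s$ and $\mathbf s^\star$. In the spirit of [20], we remove a linear part of $\gamma$. Define
$$v(R)=\gamma(\mathbf s_R)-\beta\sum_{i\in R}\gamma(\mathbf s_{\{i\}}),\qquad\Lambda=\sum_{i}\gamma(\mathbf s_{\{i\}}).$$
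By (9), $v$ is monotone, and $v(\emptyset)=0$. By DR-submodularity, $v(R)\le\alpha\sum_{i\in R}\gamma(\mathbf s_{\{i\}})$. We can thus write $v([N])=\alpha\tau\Lambda$ with $\tau\in[0,1]$, and then $\gamma(\mathbf s)=(\beta+\alpha\tau)\Lambda$.

Let $R_u$ contain each player independently with probability $u$. The two properties of $v$ give $\mathbb Ev(R_u)\le\alpha\Lambda\min(u,\tau)$. By (11),
$$\int_0^1\mathbb Ev(R_u)\,du\le\alpha\Lambda\Big(\tau-\frac{\tau^2}2\Big)\le\mu\,\gamma(\mathbf s).\tag{12}$$

Generating the order by uniform arrival times, as in Owen's formula [15], we obtain
$$\begin{aligned}\sum_i\pi_i(\mathbf s_i^\star,\mathbf s_{-i})&=\int_0^1\mathbb E\sum_i\big[\gamma(\mathbf s_{R_u\setminus\{i\}}+\mathbf s^\star_{\{i\}})-\gamma(\mathbf s_{R_u\setminus\{i\}})\big]du\\&\ge\int_0^1\mathbb E\big[\gamma(\mathbf s_{R_u}+\mathbf s^\star)-\gamma(\mathbf s_{R_u})\big]du\\&\ge\gamma(\mathbf s^\star)-\int_0^1\mathbb Ev(R_u)\,du\\&\ge\gamma(\mathbf s^\star)-\mu\,\gamma(\mathbf s).\end{aligned}$$
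For the first inequality, raise the base point of the $i$-th increment to $\mathbf s_{R_u}+\mathbf s^\star_{[i-1]}$ and telescope. For the second, add the strategies in $R_u$ to $\mathbf s^\star$ one at a time and apply (9). The third is (12).

Since $\sum_i\pi_i=\gamma$, every CCE satisfies $\mathbb E\gamma(\mathbf s)\ge\gamma(\mathbf s^\star)-\mu\,\mathbb E\gamma(\mathbf s)$. This is the claim. $\blacksquare$

### B.2 Proof of Theorem 3, part ii)

Let $J_i$ be the number of predecessors of player $i$, and fix $k\in[N]$. Define
$$\kappa_i=\beta\Big(1-\frac kN\Big)+\alpha\Big(\Pr[J_i<k]-\frac{\mathbb E(k-J_i)_+}N\Big)\ge0 .$$
Player $i$ chooses $y_i,z_i\ge0$ with $y_i+z_i\le1$. With $Y=\sum_iy_i$ and $Z=\sum_iz_i$, let
$$\gamma=\alpha\Big[k-(k-Y)_+\Big(1-\frac ZN\Big)_+\Big]+\beta Y+\sum_i\Big(\frac{\beta k}N+\kappa_i\Big)z_i .$$
The two factors in the product are nonnegative, nonincreasing and convex in $Y$ and $Z$, respectively. Hence $\gamma$ is monotone and DR-submodular. Its slopes lie in $[\beta,1]$ for $y_i$ and in $[\beta k/N+\kappa_i,\ k/N+\kappa_i]$ for $z_i$. So its curvature is at most $\alpha$.

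Suppose that all other players choose $(1,0)$. If $J_i\ge k$, player $i$ does not change the square bracket. If $J_i<k$, she increases it by $y_i+(k-J_i-y_i)z_i/N$, which is at most $y_i+(k-J_i)z_i/N$. By the choice of $\kappa_i$,
$$\pi_i\le(y_i+z_i)\big(\beta+\alpha\Pr[J_i<k]\big),$$
with equality at $(1,0)$. So it is a Nash equilibrium for everyone to play $(1,0)$, and its welfare is $\beta N+\alpha k$.

In every order, $(J_i)_i$ is a permutation of $0,\dots,N-1$. Thus $\sum_i\kappa_i=\beta(N-k)+\alpha k\big(1-\frac{k+1}{2N}\big)$. The outcome in which everyone plays $(0,1)$ has welfare $k+\sum_i\kappa_i$. With $\tau=k/N$, this gives
$$PoA_{CCE}\ge1+\frac{\alpha\tau}{\beta+\alpha\tau}\Big(1-\frac\tau2-\frac1{2N}\Big).$$

If $\alpha=1$, take $k=1$ to get $2-1/N$. Otherwise let $\tau^\star=1-\mu>0$ and $k=\lceil\tau^\star N\rceil$. The fraction is nondecreasing in $\tau$ and at most $1$. The last factor is nonnegative and at least $1-\tau^\star/2-1/N$. By (11) at $\tau^\star$, their product is at least $\mu-1/N$. $\blacksquare$

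### B.3 Proof of Remark 2

Let $\alpha>0$ and use the order $1,\dots,N$. We adapt the geometric example of [4]. With the strategy sets of B.2, let $h(v)=\beta v+\alpha\min(v,1)$ and
$$\gamma=z_1+\sum_{i=1}^N\beta^{i-1}h(y_i+z_{i+1}),\qquad z_{N+1}=0 .$$
This function is monotone and DR-submodular, with curvature at most $\alpha$.

If the others play $(1,0)$, player $i$ earns $\beta^{i-1}(y_i+z_i)$. So it is a Nash equilibrium for everyone to play $(1,0)$, and its welfare tends to $1/\alpha$ as $N\to\infty$. When everyone plays $(0,1)$, the welfare tends to $1+1/\alpha$. The ratio tends to $1+\alpha$. $\blacksquare$
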